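\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Transgressive Over-Yielding in the Chemostat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Dochain, De Leenheer and Rapaport proved that two species with crossing growth curves, grown separately in two suitable parallel chemostats, leave less nutrient in the outflow than either species grown in both. We obtain this theorem in a few lines, by choosing the dilution rates first and deducing the tanks from them. The argument also identifies all the over-yielding configurations. In the same variables, their optimal design for one species follows from a single tangent line.\\
{\bf Key-words.} Chemostat, parallel reactors, over-yielding, lever rule.
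\end{abstract}

\section{Introduction}

Ecologists speak of ``transgressive over-yielding'' when a mixture of species does better than the best of its monocultures (see \cite{SHSL08}). In water treatment, doing better means leaving less nutrient in the outflow, for a given flow rate and a given total volume.

With one species, this performance is known to depend on the way the volume is divided. Serial and parallel tanks are compared in \cite{HRG11}, where a threshold on the input concentration is found for linear growth. A lateral compartment is studied in \cite{CR17} for concave growth. Dochain, De Leenheer and Rapaport \cite{DDR12} considered two species in two parallel tanks. Their main theorem \cite[Propositions 3 and 4]{DDR12} states that a crossing of the growth curves is enough for over-yielding configurations to exist. They also found the best parallel configuration for one species \cite[Proposition 2]{DDR12}. We know of no other proofs of these statements.

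The proofs in \cite{DDR12} work with the fractions of flow and of volume given to the first tank. Here we work with the dilution rates of the two tanks, which can be prescribed independently, one on each side of the overall rate. The main theorem then needs no distinction of cases, no intersection of regions in the plane and no comparison of one tank with the other. The mechanism, which is to give each tank the species best suited to it, is that of \cite{DDR12}. The averaging identity behind our change of variables appears in \cite{HRG11}, and solving it for the weights is the classical lever rule. Treating mixing as a convex combination is also standard in reactor design (\cite{GHC87}).

We first set up the model and treat one species. A tangent line replaces the Hessian computation, the search for critical points and the study of three regions and their boundaries made in \cite{DDR12}. We then prove the main theorem, Proposition \ref{main}. Its proof uses only the definitions and formula (\ref{lever}), so it can be read without Proposition \ref{single}.

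\section{One species}

\subsection{One reactor}

A tank of volume $V$ receives a flow $Q$ that carries nutrient at concentration $S^{in}>0$. With the dilution rate $D=Q/V>0$ and a yield coefficient $\gamma>0$, the nutrient $S$ and the biomass $x$ obey
\begin{equation}\label{model}
\dot S=D(S^{in}-S)-\frac{f(S)}{\gamma}\,x, \qquad \dot x=(f(S)-D)\,x .
\end{equation}
The growth function $f$ is smooth on $[0,+\infty)$, with $f(0)=0$ and $f'>0$. We put $D^*=f(S^{in})$ and
\begin{equation}\label{lambda}
\lambda(w)=\begin{cases} f^{-1}(w) & \text{if } 0\le w\le D^*,\\ S^{in} & \text{if } w>D^*.\end{cases}
\end{equation}
The following classical result (see \cite{SW95}) gives the meaning of $\lambda$. Our proofs use only the definition (\ref{lambda}).

\begin{proposition}
If $S(0)\ge 0$ and $x(0)>0$, then $S(t)$ in (\ref{model}) tends to $\lambda(D)$ as $t\to+\infty$.
\end{proposition}

\subsection{Two reactors}

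A \emph{configuration} $(\alpha,r)\in(0,1)^2$ consists of two parallel tanks, with flows $\alpha Q$, $(1-\alpha)Q$ and volumes $rV$, $(1-r)V$. Their dilution rates are
$$
u=\frac{\alpha}{r}D, \qquad v=\frac{1-\alpha}{1-r}D,
$$
and the nutrient concentration in their joint outflow tends to
\begin{equation}\label{F}
F(\alpha,r)=\alpha\lambda(u)+(1-\alpha)\lambda(v).
\end{equation}
The two rates average to $D$:
\begin{equation}\label{mean}
ru+(1-r)v=D.
\end{equation}
Conversely, \emph{any two numbers $u,v$ with $0<u<D<v$ are the rates of a configuration}, namely
\begin{equation}\label{lever}
r=\frac{v-D}{v-u}, \qquad \alpha=\frac{ru}{D}.
\end{equation}
Indeed $0<\alpha<r<1$, and this $r$ solves (\ref{mean}), so that $(1-\alpha)D=(1-r)v$.

\medskip

In the rest of this section, and only there, we assume that $f$ is concave and that $D<D^*$. We extend $F$ continuously to $[0,1]^2$ by agreeing that a tank with no flow contributes nothing and that $\lambda(+\infty)=S^{in}$. A tank with no volume is thus a by-pass:
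$$
F(\alpha,0)=\alpha S^{in}+(1-\alpha)\lambda((1-\alpha)D).
$$

Let $H(w)=w\lambda(w)$. On $[0,D^*]$ the function $\lambda$ is increasing and convex, as the inverse of an increasing concave function. Therefore
$$
T^{in}(w):=H'(w)=\lambda(w)+w\lambda'(w)
$$
is continuous and strictly increasing on $[0,D^*]$, with $T^{in}(0)=0$, and $H$ is strictly convex there. Let $d$ be the largest number in $[0,D]$ with $T^{in}(d)\le S^{in}$.

\begin{proposition}[{\cite[Proposition 2]{DDR12}}]\label{single}
The minimum of $F$ on $[0,1]^2$ is $F(1-d/D,0)$.
\begin{itemize}
\item[(i)] If $S^{in}\ge T^{in}(D)$, it equals $\lambda(D)$, which is the value of $F$ on the whole diagonal $\alpha=r$.
\item[(ii)] If $S^{in}<T^{in}(D)$, it is strictly less than $\lambda(D)$.
\end{itemize}
Furthermore, $F$ is convex on $C=\{(\alpha,r)\in[0,1]^2 : \alpha D\le rD^*,\ (1-\alpha)D\le(1-r)D^*\}$.
\end{proposition}

\begin{proof}
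The tangent $\ell$ to $H$ at $d$ satisfies $\ell\le H$ on $[0,D^*]$, by convexity. The inequality persists beyond $D^*$, where $H$ has slope $S^{in}\ge T^{in}(d)$. By (\ref{mean}), every configuration satisfies
$$
D\,F(\alpha,r)=rH(u)+(1-r)H(v)\ \ge\ r\ell(u)+(1-r)\ell(v)=\ell(D),
$$
and $DF\ge \ell(D)$ holds on $[0,1]^2$ by continuity. As $d=D$ or $T^{in}(d)=S^{in}$, this bound is attained:
$$
\ell(D)=d\lambda(d)+(D-d)S^{in}=D\,F(1-d/D,0).
$$
In case (i), $d=D$ and $\ell(D)=H(D)=D\lambda(D)$. In case (ii), $d<D$ and strict convexity gives $\ell(D)<H(D)$.

Finally, on $[0,D^*]$ the function $H$ is the maximum of its tangents $w\mapsto p+qw$. So on $C\cap(0,1)^2$ the term $rH(u)$ is the maximum of the linear functions $pr+qD\alpha$, hence convex. The same holds for $(1-r)H(v)$ by symmetry, and the convexity of $F$ extends to $C$ by continuity.
\end{proof}

\begin{remark}
The best by-pass fraction is unique, since $DF(\alpha,0)=\alpha DS^{in}+H((1-\alpha)D)$ is strictly convex in $\alpha$.
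\end{remark}

The two tools above are standard: the tangent proof of Jensen's inequality, and the convexity of the perspective of a convex function (\cite[Section 3.2.6]{BV04}). The number $d$ maximizes the productivity $wS^{in}-H(w)$ on $[0,D]$. The maximum of productivity also gives the threshold found in \cite{CR17} for a lateral compartment.

\section{Two species}

Let $f_1$ and $f_2$ be two growth functions, concave or not, that cross at some $\bar S\in(0,S^{in})$:
$$
f_1>f_2 \ \text{ on } (0,\bar S), \qquad f_1<f_2 \ \text{ on } (\bar S,S^{in}].
$$
We write $D_i^*$, $\lambda_i$ and $F_i$ for the objects attached to $f_i$, and $\bar D=f_1(\bar S)=f_2(\bar S)$. Note that $0<\bar D<D_1^*<D_2^*$. With species 1 in the first tank and species 2 in the second, the output concentration tends to
$$
G(\alpha,r)=\alpha\lambda_1(u)+(1-\alpha)\lambda_2(v).
$$

\begin{definition}[\cite{DDR12}]
A configuration is (transgressively) \emph{over-yielding} when $G(\alpha,r)<F_i(\alpha,r)$ for both $i=1$ and $i=2$.
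\end{definition}

Here is the main theorem.

\begin{proposition}[{\cite[Propositions 3 and 4]{DDR12}}]\label{main}
Let $0<D<\min(D_1^*,D_2^*)$. There are configurations whose rates satisfy
\begin{equation}\label{choice}
u<\bar D<v<\min(D_1^*,D_2^*),
\end{equation}
and all of them are over-yielding. If $D=\bar D$, they come arbitrarily close to each point $(\alpha_0,\alpha_0)$ with $0<\alpha_0<1$.
\end{proposition}

\begin{proof}
In the interval $(0,\min(D_1^*,D_2^*))$, pick $u$ below both $D$ and $\bar D$, and $v$ above both. Formula (\ref{lever}) gives a configuration that satisfies (\ref{choice}).

In any configuration satisfying (\ref{choice}), the tanks settle at $s_1=\lambda_1(u)\in(0,\bar S)$ and $s_2=\lambda_2(v)\in(\bar S,S^{in})$. At each of these levels the other species grows too slowly:
$$
f_2(s_1)<f_1(s_1)=u, \qquad f_1(s_2)<f_2(s_2)=v.
$$
Hence $\lambda_2(u)>s_1$ and $\lambda_1(v)>s_2$ by (\ref{lambda}), and both differences
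\begin{equation}\label{gains}
F_2-G=\alpha\,\big(\lambda_2(u)-\lambda_1(u)\big), \qquad F_1-G=(1-\alpha)\,\big(\lambda_1(v)-\lambda_2(v)\big)
\end{equation}
are positive.

If $D=\bar D$, the configuration $(\alpha_0-\varepsilon,\alpha_0)$ has $u<\bar D<v$, and $v\to\bar D$ as $\varepsilon\downarrow0$. So it satisfies (\ref{choice}) for all small $\varepsilon>0$.
\end{proof}

The same lines give a sharp form of the theorem. It covers dilution rates at which species 1 would be washed out of the undivided tank.

\begin{proposition}\label{sharp}
For any $D>0$, a configuration is over-yielding if and only if $u<\bar D<v<D_2^*$. Such configurations exist if and only if $D<D_2^*=\max(D_1^*,D_2^*)$.
\end{proposition}

\begin{proof}
The second paragraph of the last proof needs only $0<u<\bar D<v<D_2^*$. It shows that $\lambda_2-\lambda_1$ is positive on $(0,\bar D)$ and negative on $(\bar D,D_2^*)$. This difference vanishes at $\bar D$ and on $[D_2^*,+\infty)$, so the identities (\ref{gains}) give the first claim. If $u<v<D_2^*$, then $D<D_2^*$ by (\ref{mean}). If $D<D_2^*$, pick $u$ and $v$ as before, now in $(0,D_2^*)$.
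\end{proof}

\section{Numerical examples}

We take the two Monod functions of \cite{DDR12}, numbered so as to fit the previous section:
$$
f_1(s)=\frac{s}{0.3+s}, \qquad f_2(s)=\frac{2s}{3+s}, \qquad D=0.9, \qquad S^{in}=40.
$$
Then $\bar D=8/9$, $D_1^*=400/403$ and $D_2^*=80/43$. Below wash-out one has $\lambda_1(w)=0.3w/(1-w)$ and $\lambda_2(w)=3w/(2-w)$. Table \ref{table} lists three configurations given by (\ref{lever}). The first is covered by Proposition \ref{main}, and the other two by Proposition \ref{sharp}.

\begin{table}[h]
\begin{center}
\begin{tabular}{cc|cc|ccc}
$u$ & $v$ & $\alpha$ & $r$ & $G$ & $F_1$ & $F_2$\\
\hline
0.8 & 0.95 & 8/27 & 1/3 & 2.27 & 4.37 & 2.50\\
0.8 & 1 & 4/9 & 1/2 & 2.20 & 22.76 & 2.56\\
0.5 & 1 & 1/9 & 1/5 & 2.70 & 35.59 & 2.78
\end{tabular}
\caption{\label{table}Three over-yielding configurations (outputs rounded to two decimals).}
\end{center}
\end{table}

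The thresholds $T_1^{in}(D)=29.7$ and $T_2^{in}(D)\approx6.92$ are both below $S^{in}$. By Proposition \ref{single}, the lowest output that one species can reach in any configuration is $\min(\lambda_1(D),\lambda_2(D))=27/11\approx2.45$. The second row improves on this by about $10\%$. The third row does not, because over-yielding compares the mixture with the monocultures in the same configuration.

\section{Conclusion}

The over-yielding theorem of \cite{DDR12} comes down to choosing an interval $(u,v)$ that contains both the overall dilution rate $D$ and the crossing rate $\bar D$, with $u>0$ and $v$ below the wash-out rate of species 2. Since the interval contains $D$, its ends are the rates of two parallel tanks. Since it contains $\bar D$, the two tanks favor different species. Every over-yielding configuration arises in this way, and its gains over the two monocultures are given by (\ref{gains}).

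\begin{thebibliography}{9}

\bibitem{BV04}
S. Boyd and L. Vandenberghe.
\emph{Convex Optimization}.
Cambridge University Press, 2004.

\bibitem{CR17}
M. Crespo and A. Rapaport.
About the chemostat model with a lateral diffusive compartment.
arXiv:1711.09634, 2017.

\bibitem{DDR12}
D. Dochain, P. De Leenheer and A. Rapaport.
About transgressive over-yielding in the chemostat.
arXiv:1208.6392, 2012.

\bibitem{GHC87}
D. Glasser, D. Hildebrandt and C. Crowe.
A geometric approach to steady flow reactors: the attainable region and optimization in concentration space.
\emph{Industrial \& Engineering Chemistry Research}, 26:1803--1810, 1987.

\bibitem{HRG11}
I. Haidar, A. Rapaport and F. G\'erard.
Effects of spatial structure and diffusion on the performances of the chemostat.
\emph{Mathematical Biosciences and Engineering}, 8(4):953--971, 2011.
Preprint by the first two authors: arXiv:1011.3742.

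\bibitem{SHSL08}
B. Schmid, A. Hector, P. Saha and M. Loreau.
Biodiversity effects and transgressive overyielding.
\emph{Journal of Plant Ecology}, 1:95--102, 2008.

\bibitem{SW95}
H. L. Smith and P. Waltman.
\emph{The Theory of the Chemostat: Dynamics of Microbial Competition}.
Cambridge University Press, 1995.

\end{thebibliography}

\end{document}
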